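# Mixed Precision Newton Refinement for Large-Scale Algebraic Riccati Equations with a Stability Radius Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing analysis of Newton-based mixed precision refinement for continuous-time algebraic Riccati equations (CAREs) requires the backward error $\varepsilon$ of the low precision solves to be below $1/\|\mathcal L^{-1}\|_F$, where $\mathcal L$ is the closed-loop Lyapunov operator. We change the residual factorization and the update so that the correction acts on the low-rank factor itself. Under normwise error assumptions, which we verify for an ADI realization, a computable residual bound then satisfies a recurrence in which $\|\mathcal L^{-1}\|_F$ is replaced by $1/r$, where $r$ is the closed-loop stability radius. This quantity is at most $2\|\mathcal L^{-1}\|_F$, and for nonnormal matrices of unit norm it can be about the square root of $\|\mathcal L^{-1}\|_F$. Suppose that the initial approximation is stabilizing, its residual factors and the inner tolerance are small enough, and $\varepsilon<r/2$. We prove that the iterates remain stabilizing and converge linearly until they reach an explicit accuracy floor. The constant $1/2$ is sharp in our error model. For every CARE with a positive definite stabilizing solution, we also show that the earlier spectral splitting can be driven away from the solution if $8n^{3/2}/\|\mathcal L^{-1}\|_F<\varepsilon<r$.

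## 1. Introduction

This paper concerns the CARE
$$
\mathcal R(X):=A^TX+XA-XBB^TX+C^TC=0, \tag{1.1}
$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. The solution of interest is the stabilizing one, that is, the symmetric solution $X_*$ for which $A-BB^TX_*$ is stable. It is unique when it exists. For sparse $A$ and $m,p\ll n$, it is approximated by $ZZ^T$ with a thin factor $Z$. Two standard methods are the Riccati ADI (RADI) iteration [1] and Newton's method with low-rank ADI (LR-ADI) inner solves [3].

Mixed precision methods for (1.1) were introduced by Benner et al. [2]. Zhang and Zhou [16] recently gave a refinement framework for the sparse case. Write $A_k=A-BB^TX_k$ and $\mathcal L_k(Y)=A_k^TY+YA_k$. Their method splits $\mathcal R(X_k)$ into its positive and negative spectral parts and solves two Lyapunov equations in a low precision $u_s$. It then projects the updated matrix onto the semidefinite cone. Their main theorem assumes a solver with backward error $\varepsilon=d_1u_s\|\mathcal L_k\|_F$ such that
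$$
\varepsilon\|\mathcal L_k^{-1}\|_F<1. \tag{1.2}
$$
Here $\|\cdot\|_F$ of an operator is the norm induced by the Frobenius norm. The theorem gives a first-order residual recurrence, with linear coefficient of order $\varepsilon\|\mathcal L_k^{-1}\|_F$ and quadratic coefficient of order $\|B\|_F^2\|\mathcal L_k^{-1}\|_F^2$. It assumes at each step that $A_k$ is stable and that the projection discards little.

Conditions of the type (1.2) also govern the analyses of Benner and Liu [4] for Lyapunov equations and of Dmytryshyn et al. [6] for Sylvester equations. They are instances of the usual condition on the Jacobian for Newton's method in floating point arithmetic [13]. Mixed precision variants of ADI itself are studied in [12].

We show that (1.2) can be relaxed. The stability radius of a stable matrix $M$ is
$$
r(M)=\min_{t\in\mathbb R}\sigma_{\min}(itI-M).
$$
It is related to the Lyapunov operator $\mathcal L$ of $M$ by
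$$
\frac1{2r(M)}\le\|\mathcal L^{-1}\|_F\le\frac{\|M\|_2}{r(M)^2}. \tag{1.3}
$$
Bounds of this kind go back to Van Loan [14] and He [8]. Section 5 contains a short proof and an example in which the upper bound is nearly attained. Our contributions are the following.

- **A recurrence governed by the stability radius.** We give a Newton refinement framework that uses low precision shifted solves but needs neither spectral splitting nor projection. Under two normwise error assumptions, Theorem 3.5 proves a recurrence of the same form as in [16] for a computable residual bound. It has $1/r(A_k)$ in place of $\|\mathcal L_k^{-1}\|_F$ in both coefficients, and it neglects no higher order terms.

- **Convergence, stability and forward error.** Theorem 3.6 assumes $2\varepsilon/r(A_0)+\tau<1$, where $\tau$ is the inner tolerance, and a stabilizing start with small residual factors. It proves that closed-loop stability is preserved and that the iteration converges linearly to an accuracy floor. Its forward error bound also involves only $1/r(A_0)$.

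- **Sharpness and separation.** The factor 2 in this condition cannot be reduced (Proposition 5.1). If $X_*\succ0$, condition (1.2) is necessary for the spectral splitting, up to the factor $8n^{3/2}$, against worst-case backward errors of size $\varepsilon<r$ (Theorem 5.2). So a sharper analysis of the earlier method could not give our result in this error model.

For normal closed-loop matrices the two thresholds agree up to constants. The gain comes from nonnormality.

Section 2 derives the framework and Section 3 analyzes its rounding errors. Section 4 treats the ADI realization and its cost. Section 5 contains the lower bounds and an example, and Section 6 concludes.

## 2. The Mixed Precision Iterative Refinement Framework

We store two small matrices along with the factor. A *triple* $(Z,G,\Omega)$ consists of $Z\in\mathbb R^{n\times s}$, $G\in\mathbb R^{s\times p}$ and a skew-symmetric $\Omega\in\mathbb R^{s\times s}$. It determines
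$$
\begin{aligned}
N&=Z^TB, & T&=\Omega+\tfrac12(GG^T+NN^T),\\
F&=A^TZ-ZT+C^TG^T, & W&=C^T-ZG.
\end{aligned} \tag{2.1}
$$
Since $T+T^T=GG^T+NN^T$, expanding the products gives
$$
\mathcal R(ZZ^T)=FZ^T+ZF^T+WW^T. \tag{2.2}
$$
We call $F$ and $W$ the residual factors. For a fixed scale $\omega>0$, put $\phi=\|F\|_F+\omega\|W\|_F$. Then
$$
\|\mathcal R(ZZ^T)\|_F\le2\|Z\|_2\,\phi+\phi^2/\omega^2. \tag{2.3}
$$

The case $F=0$ of (2.2) underlies the Riccati ADI methods [1, 5]. For $B=0$, the Sylvester equation satisfied by ADI factors appears in [15], and its perturbation by inexact solves is studied in [11]. Computing with the factor directly goes back to Hammarling [7]. Here we use $F$ as the residual that drives the refinement.

A *shift pair* $(S,H)$ consists of real matrices with $S+S^T=HH^T$, where $H$ has $p$ columns. A shift $\sigma>0$, and a conjugate pair of shifts with $\operatorname{Re}\sigma>0$, correspond respectively to
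$$
\big(\sigma I_p,\ \sqrt{2\sigma}\,I_p\big),\qquad
\left(\begin{bmatrix}2\operatorname{Re}\sigma&-|\sigma|\\ |\sigma|&0\end{bmatrix}\otimes I_p,\
\begin{bmatrix}2\sqrt{\operatorname{Re}\sigma}\\0\end{bmatrix}\otimes I_p\right).
$$
Pairs $(S_j,H_j)$ are *concatenated* by stacking the $H_j$ and taking $S$ block upper triangular, with diagonal blocks $S_j$ and blocks $H_iH_j^T$ for $i<j$. The result is again a shift pair. Solving $VS-A_k^TV=UH^T$ by substitution is the LR-ADI iteration with these shifts, and its new residual factor is $U-VH$.

Let $(Z,G,\Omega)$ be the triple at step $k$, and let $X_k=ZZ^T$. Choose a shift pair and set
$$
\bar Z=[Z,0],\quad
\bar G=\begin{bmatrix}G\\H\end{bmatrix},\quad
\bar N=\begin{bmatrix}N\\0\end{bmatrix},\quad
\bar T=\begin{bmatrix}T&GH^T\\0&S\end{bmatrix}.
$$
Then $\bar T+\bar T^T=\bar G\bar G^T+\bar N\bar N^T$ and $A^T\bar Z-\bar Z\bar T+C^T\bar G^T=[F,WH^T]$. The correction $D$ is an approximate solution of
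$$
D\bar T-A_k^TD=[F,WH^T]. \tag{2.4}
$$
With $L=D^TB$, the update is
$$
Z'=\bar Z+D,\quad G'=\bar G,\quad
T'=\bar T+(\bar N+\tfrac12L)L^T,\quad \Omega'=\tfrac12(T'-T'^T). \tag{2.5}
$$

**Lemma 2.1.** *Let $D$ be arbitrary, and let $E=[F,WH^T]-D\bar T+A_k^TD$. The triple $(Z',G',\Omega')$ determines $T'$ through (2.1), and its residual factors are*
$$
F'=E-D\bar NL^T-\tfrac12Z'LL^T,\qquad W'=W-D\bar G.
$$

*Proof.* We have $N'=\bar N+L$, so $T'+T'^T=G'G'^T+N'N'^T$. This proves the first claim. Next,
$$
F'=[F,WH^T]+A^TD-D\bar T-(\bar Z+D)\bar NL^T-\tfrac12Z'LL^T,
$$
and $A^TD-\bar Z\bar NL^T=(A^T-X_kBB^T)D=A_k^TD$. The formula for $W'$ is immediate. ∎

If $E$ and $W'$ vanish, the new residual is of second order in $D$. Thus $Z'Z'^T-X_k$ solves the Newton equation $\mathcal L_k(Y)=-\mathcal R(X_k)$ up to second order terms. Framework 1 assigns the precisions as in [4, 16], with unit roundoffs $u_s\ge u\ge u_r,u_c$.

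**Framework 1. Mixed precision Newton refinement of the factor.**

1. Compute an initial triple, using shifted solves in precision $u_s$ (Section 4.2).
2. For $k=0,1,\dots$:
   1. Evaluate $F$ and $W$ in precision $u_r$. Stop if $\phi_k$ is small enough.
   2. In precision $u_s$, solve (2.4) with enough shifts to make $W'$ small (Algorithm 2).
   3. Form (2.5) in precision $u_c$. Let $Q$ hold the leading right singular vectors of $Z'$, omitting a part of $Z'$ of Frobenius norm at most $\eta_s\|Z'\|_2$.
   4. Store $(Z'Q,\ Q^TG',\ Q^T\Omega'Q)$ in precision $u$ as the next triple.

Only one triangle of $\Omega$ is stored. Hence the stored data always form a triple, (2.2) holds exactly for them, and every $X_k$ is positive semidefinite.

## 3. Rounding Error Analysis

From now on $(Z_k,G_k,\Omega_k)$ is the stored triple and $D$ is the computed correction. The quantities $\phi_k$, $X_k$, $A_k$, $E$ and the primed quantities are exact functions of these data. We put $z_k=\|Z_k\|_2+\|D\|_F$.

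We use two elementary facts about the stability radius. First, $r(M)=r(M^T)\le\|M\|_2$. Second, if $\|\Delta\|_2<r(M)$, then $M+\Delta$ is stable and $r(M+\Delta)\ge r(M)-\|\Delta\|_2$.

**Assumption 3.1.** There are $\varepsilon,\xi\ge0$ and $\tau>0$ such that
$$
\psi:=\|E\|_F+\omega\|W'\|_F\le\varepsilon\|D\|_F+\tau\phi_k+\xi.
$$

This is the counterpart of the solver assumption in [4, 16]. Here $\varepsilon$ is the backward error of the low precision solves, $\tau$ is the inner tolerance, and $\xi$ accounts for the residual evaluation. Proposition 4.1 derives it from the backward stability of the individual solves.

**Assumption 3.2.** There are $\beta\in[0,1]$, a number $\Lambda\ge\max\{\|A\|_2,\ \omega^2,\ 2\|T'\|_2,\ \|B\|_2^2z_k^2\}$, and a matrix $Q$ with orthonormal columns such that
$$
\|Z_{k+1}Q^T-Z'\|_F\le\beta z_k,\quad
\|G_{k+1}-Q^TG'\|_F\le\beta\Lambda^{1/2},\quad
\|\Omega_{k+1}-Q^T\Omega'Q\|_F\le\beta\Lambda.
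$$

The standard bounds for matrix products [9] and a backward stable SVD give this with $\beta=\eta_s+O(u)$.

The main tool is a bound that is uniform in the number and location of the shifts. It uses the Riccati characterization of the stability radius due to Hinrichsen and Pritchard [10]. Its case $U=0$, $H=0$ is a form of von Neumann's inequality.

**Lemma 3.3.** *Let $M$ be real and stable, with $r=r(M)$ and $2\|M\|_2\le\omega^2$. There is a symmetric $P$ with eigenvalues in $[r^2/\omega^2,\omega^2]$ and the following property. If $S+S^T\succeq HH^T$ and $VS-MV=Y+UH^T$, then*
$$
r^2\|V\|_F^2+\|U-VH\|_P^2\le\|Y\|_F^2+\|U\|_P^2, \tag{3.1}
$$
*where $\|U\|_P^2=\operatorname{tr}(U^TPU)$. In particular, if $S+S^T\succeq0$, then $V\mapsto VS-MV$ has an inverse of norm at most $1/r$.*

*Proof.* The bounded real lemma [17, Cor. 13.24] states that if $M$ is stable and $\hat r\sup_t\|(itI-M)^{-1}\|_2<1$, then
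$$
M^TP+PM+P^2+\hat r^2I=0
$$
has a real solution $P\succeq0$. This applies to every $\hat r\in(0,r)$. An eigenvalue $\lambda$ of $P$ with unit eigenvector $x$ satisfies
$$
\lambda^2+\hat r^2=-2\lambda x^TMx\le\omega^2\lambda,
$$
so $\hat r^2/\omega^2\le\lambda\le\omega^2$. By compactness, there is a solution with these bounds for $\hat r=r$.

Take the trace inner product of $VS-MV$ with $2PV$. The result is
$$
\operatorname{tr}\big(V^TPV(S+S^T)\big)-\operatorname{tr}\big(V^T(PM+M^TP)V\big)
\ge\|VH\|_P^2+\|PV\|_F^2+r^2\|V\|_F^2.
$$
The inner product of $Y+UH^T$ with $2PV$ is at most $\|PV\|_F^2+\|Y\|_F^2+2\operatorname{tr}(U^TPVH)$. Comparing the two and adding $\|U\|_P^2$ proves (3.1). The last claim is the case $U=0$, $H=0$. ∎

**Lemma 3.4.** *Under Assumption 3.2, with $\phi'=\|F'\|_F+\omega\|W'\|_F$,*
$$
\phi_{k+1}\le\phi'+\beta\big(13\Lambda z_k+\Lambda^{1/2}\|C\|_2\big).
$$

*Proof.* Put $\Delta=Z_{k+1}Q^T-Z'$, $\Delta_G=G_{k+1}-Q^TG'$ and $\Delta_T=T_{k+1}-Q^TT'Q$. Since $Z_{k+1}=(Z'+\Delta)Q$, we have $\|Z_{k+1}\|_2\le2z_k$ and $\|N_{k+1}-Q^TN'\|_F\le\beta\Lambda^{1/2}$.

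Both $\|G'\|_2^2$ and $\|N'\|_2^2$ are at most $\|T'+T'^T\|_2\le\Lambda$. Hence (2.1) gives $\|\Delta_T\|_F\le(3\beta+\beta^2)\Lambda\le4\beta\Lambda$. Finally,
$$
\begin{aligned}
F_{k+1}-F'Q&=A^T\Delta Q-\Delta T'Q-Z_{k+1}\Delta_T+C^T\Delta_G^T,\\
W_{k+1}-W'&=-\Delta G'-Z_{k+1}\Delta_G.
\end{aligned}
$$
The Frobenius norms of the right-hand sides are at most $\beta(\tfrac{19}2\Lambda z_k+\Lambda^{1/2}\|C\|_2)$ and $3\beta\Lambda^{1/2}z_k$. Now use $\omega\le\Lambda^{1/2}$. ∎

Combining these lemmas gives the recurrence.

**Theorem 3.5.** *Let step $k$ satisfy Assumptions 3.1 and 3.2. Suppose that $A_k$ is stable, that $2\|A_k\|_2\le\omega^2$, and that*
$$
\theta_k:=\varepsilon/r_k<1,\qquad r_k=r(A_k).
$$
*Define*
$$
\rho_k=\frac{\theta_k+\tau}{1-\theta_k},\qquad
\mu_k=\frac32(1+\rho_k)^2\,\frac{\|B\|_2^2z_k}{r_k^2}.
$$
*Then $\|D\|_F\le(1+\rho_k)(\phi_k+\xi)/r_k$, and*
$$
\phi_{k+1}\le\rho_k\phi_k+\mu_k(\phi_k+\xi)^2+\frac{\xi}{1-\theta_k}
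+\beta\big(13\Lambda z_k+\Lambda^{1/2}\|C\|_2\big). \tag{3.2}
$$

*Proof.* We apply Lemma 3.3 with $M=A_k^T$. Let $V$ solve $VS-A_k^TV=WH^T$. Then $r_k\|V\|_F\le\|W\|_P\le\omega\|W\|_F$.

Since $\bar T$ is block upper triangular, $\tilde D=D-[0,V]$ satisfies
$$
\tilde D\bar T-A_k^T\tilde D=[F,0]-E.
$$
As $\bar T+\bar T^T\succeq0$, the lemma gives $r_k\|\tilde D\|_F\le\|F\|_F+\|E\|_F$. Adding the two bounds,
$$
r_k\|D\|_F\le\phi_k+\psi. \tag{3.3}
$$
Assumption 3.1 now gives $\psi\le\theta_k(\phi_k+\psi)+\tau\phi_k+\xi$, that is,
$$
\psi\le\rho_k\phi_k+\xi/(1-\theta_k).
$$
Inserting this in (3.3) and using $1/(1-\theta_k)\le1+\rho_k$ proves the bound on $D$.

By Lemma 2.1,
$$
\phi'\le\psi+\big(\|Z_k\|_2+\tfrac12\|Z'\|_2\big)\|B\|_2^2\|D\|_F^2
\le\psi+\tfrac32z_k\|B\|_2^2\|D\|_F^2.
$$
Lemma 3.4 completes the proof. ∎

The coefficient $\rho_k$ is the solver coefficient of [16] with $\varepsilon\|\mathcal L_k^{-1}\|_F$ replaced by $\varepsilon/r_k$. By (2.3), the residual corresponds to $2z_k\phi_k$. On that scale the quadratic coefficient is of order $\|B\|_2^2/r_k^2$. The last two terms of (3.2) come from the high precision operations and the truncation.

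The next theorem assumes closed-loop stability only for the initial approximation.

**Theorem 3.6.** *Let $A_0$ be stable, $r=r(A_0)$ and $\omega^2\ge3\|A_0\|_2$. Let all steps satisfy Assumptions 3.1 and 3.2 with common constants $\varepsilon,\tau,\xi,\beta,\Lambda$. Suppose that*
$$
\rho:=\frac{2\varepsilon}{r}+\tau<1
\qquad\text{and}\qquad
32\|B\|_2^2\,z\,\phi_0\le\delta^2r^2, \tag{3.4}
$$
*where $\delta=1-\rho$ and $z=\|Z_0\|_2+5\phi_0/(\delta r)$. Put*
$$
\chi=2\xi+\beta\big(13\Lambda z+\Lambda^{1/2}\|C\|_2\big),
$$
*and let $k_*\le\infty$ be the first index with $\phi_{k_*}\le4\chi/\delta$. Then (1.1) has a stabilizing solution $X_*\succeq0$, and the following hold for all finite $k\le k_*$.*

*(a) $A_k$ is stable and $r(A_k)\ge(1-\delta/2)r$.*

*(b) $\phi_k\le(1-\delta/2)^k\phi_0$. If $k<k_*$, then also*
$$
\phi_{k+1}\le\rho\phi_k+8\|B\|_2^2z\,\phi_k^2/r^2+\chi. \tag{3.5}
$$

*(c) $\|\mathcal R(X_k)\|_F\le3z\phi_k$ and $\|X_k-X_*\|_F\le9z\phi_k/(\delta r)$.*

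*In particular, $k_*$ is finite if $\chi>0$.*

*Proof.* Put $\alpha_j=9\phi_j/(4r)$. We show by induction that, for $j<k_*$,
$$
\phi_{j+1}\le(1-\tfrac\delta2)\phi_j,\quad
\|Z_{j+1}\|_2\le\|Z_j\|_2+\alpha_j,\quad
\|X_{j+1}-X_j\|_F\le2z\alpha_j. \tag{3.6}
$$
Assume (3.6) for all $j<k$. Then $\sum_{j\le k}\alpha_j\le9\phi_0/(2\delta r)$. Therefore $\|Z_k\|_2+\alpha_k\le z$, and by (3.4),
$$
\|A_k-A_0\|_2\le\frac{9\|B\|_2^2z\phi_0}{\delta r}\le\frac{\delta r}2. \tag{3.7}
$$
This gives (a) and $2\|A_k\|_2\le\omega^2$. It also gives $r_k-\varepsilon\ge(1+\tau)r/2$, so that
$$
\frac{1+\rho_k}{r_k}=\frac{1+\tau}{r_k-\varepsilon}\le\frac2r,\qquad
\rho_k=\tau+\frac{\varepsilon(1+\tau)}{r_k-\varepsilon}\le\rho,\qquad
\frac1{1-\theta_k}\le2.
$$

Let $k<k_*$. Then $\chi\le\delta\phi_k/4$, and hence $\xi\le\phi_k/8$. Theorem 3.5 gives $\|D\|_F\le2(\phi_k+\xi)/r\le\alpha_k$. Thus $z_k\le z$, and (3.2) implies (3.5) because $\tfrac32(\tfrac94)^2<8$. Each of the last two terms of (3.5) is at most $\delta\phi_k/4$. This proves the first inequality of (3.6) for $j=k$.

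Since $r\le\omega^2\le\Lambda$,
$$
\|Z_{k+1}Q^T-\bar Z\|_F\le\|D\|_F+\beta z\le(2\phi_k+\chi)/r\le\alpha_k.
$$
The matrices $Z_{k+1}Q^T$ and $\bar Z$ are factors of $X_{k+1}$ and $X_k$, and both have 2-norm at most $z$. The other two inequalities of (3.6) follow. This proves (a) and (b).

For (c), fix a finite $k\le k_*$ and continue from the $k$th triple in exact arithmetic, without truncation. In each new step $j$, repeat one positive shift until $\omega\|W'\|_F\le\tau\phi_j$. This is possible when $A_j$ is stable, because its Cayley transform has spectral radius below one.

These steps satisfy the assumptions with $\xi=\beta=0$, in which case the value of $\Lambda$ is immaterial. The induction used $k<k_*$ only through $\chi\le\delta\phi_k/4$. Hence (3.6) and (3.7) hold along the whole continued sequence.

That sequence is therefore Cauchy. Its limit is positive semidefinite, solves (1.1) by (2.3), and is stabilizing by (3.7). So the limit is $X_*$, and
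$$
\|X_k-X_*\|_F\le2z\sum_{j\ge k}\alpha_j\le\frac{9z\phi_k}{\delta r}.
$$
The residual bound follows from (2.3), since $\phi_k\le\phi_0\le zr/5\le z\omega^2$. ∎

For Lyapunov equations, $B=0$ and the second condition in (3.4) is void. The theorem then applies to every initial triple, including the empty one.

## 4. ADI Realization and Complexity Analysis

### 4.1. The inner solver

In this section $d$ denotes a factor, not always the same, that is bounded by a low-degree polynomial in the dimensions and step counts. We exclude overflow and underflow.

The low precision kernel $V=\mathrm{solve}(S,Y)$ is assumed to satisfy
$$
\|Y-VS+A_k^TV\|_F\le\varepsilon_0\|V\|_F. \tag{4.1}
$$
The Bartels–Stewart method satisfies (4.1) with $\varepsilon_0=du_s(\|A_k\|_2+\|S\|_2)$ [9, Sect. 16.1]. In the sparse case only $S$ is reduced to Schur form, and each column costs one shifted solve. The same bound then holds if these solves are backward stable. Different columns may have different backward errors.

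Let $\widehat F,\widehat W$ be the computed residual factors, and put
$$
\widehat\phi=\|\widehat F\|_F+\omega\|\widehat W\|_F,\qquad
\xi_0=\|F-\widehat F\|_F+\omega\|W-\widehat W\|_F.
$$

**Algorithm 2. Factor correction in precision $u_s$.**

1. Set $H_0=G$, $U_{-1}=\widehat W$, $V_0=\mathrm{solve}(T,\widehat F)$ and $U_0=U_{-1}-V_0H_0$.
2. For $j=1,2,\dots$, while $\omega\|U_{j-1}\|_F>\tau_0\widehat\phi$, choose a shift pair $(S_j,H_j)$ and set
$$V_j=\mathrm{solve}(S_j,U_{j-1}H_j^T),\qquad U_j=U_{j-1}-V_jH_j.$$
3. After $\ell$ passes, return $D=[V_0,\dots,V_\ell]$ and the concatenation $(S,H)$ of the $\ell$ pairs.

Let $\Delta_j$ be the rounding error committed in forming $U_j$. It satisfies
$$
\|\Delta_j\|_F\le\upsilon\big(\|U_{j-1}\|_F+\|V_j\|_F\|H_j\|_2\big) \tag{4.2}
$$
with $\upsilon\le du_s$.

**Proposition 4.1.** *Assume (4.1) and (4.2).*

*(a) Suppose that Algorithm 2 stops after $\ell$ passes. Put $\upsilon_\ell=(1+\upsilon)^{\ell+1}-1$ and $\gamma^2=\omega^2+\sum_{j=0}^\ell\|H_j\|_2^2$. Then Assumption 3.1 holds with*
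$$
\varepsilon=\varepsilon_0+2\gamma^2\upsilon_\ell,\qquad
\tau=\tau_0+2\gamma\upsilon_\ell/\omega,\qquad
\xi=(\tau+2\gamma/\omega)\xi_0.
$$

*(b) Let $A_k$ be stable, with $2\|A_k\|_2\le\omega^2$ and $\varepsilon_0\le r_k/2$. Suppose that every pass uses the same cycle of shifts $(S_1,H_1)$, which in exact arithmetic maps $U$ to $\Phi U$. If $\|\Phi\|_2\le r_k/(8\omega^2)$ and $\upsilon\omega(\omega+2\|H_1\|_2)\le r_k/25$, then*
$$
\|U_j\|_F\le(\omega^2/r_k)(3/4)^j\|U_0\|_F.
$$
*In particular, the algorithm terminates.*

*Proof.* (a) Put $c=\|\widehat W\|_F+\gamma\|D\|_F$. By (4.2) and the Cauchy–Schwarz inequality, $\|\Delta_j\|_F\le\upsilon(c+\sum_{i<j}\|\Delta_i\|_F)$. Hence $\sum_j\|\Delta_j\|_F\le\upsilon_\ell c$. The gaps $\Theta_j=W-\sum_{i\le j}V_iH_i-U_j$ therefore satisfy
$$
\|\Theta_j\|_F\le\eta:=\|W-\widehat W\|_F+\upsilon_\ell c.
$$
Let $E_j$ be the residual in (4.1) of the $j$th call. The leading block of $E$ is $E_0+F-\widehat F$, and block $j\ge1$ is $E_j+\Theta_{j-1}H_j^T$. Also $W'=U_\ell+\Theta_\ell$. Thus
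$$
\psi\le\varepsilon_0\|D\|_F+\|F-\widehat F\|_F+2\gamma\eta+\tau_0\widehat\phi.
$$
The claim follows from $\omega\|\widehat W\|_F\le\widehat\phi\le\phi_k+\xi_0$ and $\gamma\ge\omega$.

(b) Take $P$ from Lemma 3.3 with $M=A_k^T$, so that $(r_k/\omega)\|U\|_F\le\|U\|_P\le\omega\|U\|_F$. Put $w=\|U_{j-1}\|_P$. By (3.1),
$$
r_k^2\|V_j\|_F^2\le\|E_j\|_F^2+w^2.
$$
Together with $\|E_j\|_F\le r_k\|V_j\|_F/2$, this gives $r_k\|V_j\|_F\le2w/\sqrt3$ and $\|E_j\|_F\le w/\sqrt3$.

Let $V$ be the exact solution for the $j$th call. Applying (3.1) to $V_j-V$ gives $\|(V_j-V)H_1\|_P\le\|E_j\|_F$. Consequently
$$
\|U_j\|_P\le\|\Phi U_{j-1}\|_P+\|E_j\|_F+\|\Delta_j\|_P
\le\Big(\frac18+\frac1{\sqrt3}+\frac1{25}\Big)w\le\frac34w.
$$
Converting back to the Frobenius norm proves the claim. ∎

We now express the constants through the unit roundoffs. Choose $\omega^2$ to bound $\|A\|_2$, $3\|A_0\|_2$, $\|T_0\|_2$ and the moduli of the shifts. Put $\bar u=u+\eta_s$. Assume that $du_s\le1$ and $\bar u(\omega^2+\|B\|_2^2z^2)\le u_s\omega^2$, so that the high precision errors do not exceed the low precision ones.

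In the setting of Theorem 3.6, $\|N_k\|_2^2$ is the spectral radius of $BB^TX_k=A-A_k$, so it is at most $2\omega^2$. One step increases $\|G_k\|_2$ by at most $\|H\|_2+\beta\Lambda^{1/2}$. It increases $\|\Omega_k\|_2$ by at most
$$
\|S\|_2+\|G_k\|_2\|H\|_2+\|B\|_2^2z\alpha_k+\beta\Lambda,
$$
and the third terms sum to at most $r/4$. Hence $\|T_k\|_2\le d\omega^2$, and we may take
$$
\Lambda=d(\omega^2+\|B\|_2^2z^2),\qquad \varepsilon\le du_s\omega^2,\qquad \tau\le\tau_0+du_s.
$$
Evaluating (2.1) gives $\xi_0\le du_r(\Lambda z+\Lambda^{1/2}\|C\|_2)$. The first condition of (3.4) therefore holds if $du_s\omega^2/r+\tau_0<1$. At the final index,
$$
\|\mathcal R(X_{k_*})\|_F\le\frac{d\bar u}{\delta}\big(\Lambda z^2+\|C\|_2^2\big),\qquad
\|X_{k_*}-X_*\|_F\le\frac{d\bar u}{\delta^2r}\big(\Lambda z^2+\|C\|_2^2\big).
$$
Neither bound involves $\|\mathcal L_k^{-1}\|_F$.

### 4.2. The initial triple

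Both standard solvers supply a triple. In the formulas below only the shifted solves are inexact. Lemma 3.4 covers the rounding of the result.

Consider RADI [1] with real shifts, applied one column at a time and started from the empty triple. Given $\sigma>0$ and a coordinate vector $e_i$, compute $v$ with
$$
(\sigma I-A^T+ZNB^T)v=We_i-f,\qquad\|f\|_2\le\varepsilon_0\|v\|_2,
$$
and put $g=(2\sigma/(1+\|B^Tv\|_2^2))^{1/2}$. Then replace
$$
Z\leftarrow[Z,gv],\qquad
G\leftarrow\begin{bmatrix}G\\ge_i^T\end{bmatrix},\qquad
T\leftarrow\begin{bmatrix}T&g(Ge_i+NB^Tv)\\0&\sigma\end{bmatrix}.
$$
This preserves $T+T^T=GG^T+NN^T$ and appends the column $gf$ to $F$. Hence $\|F\|_F\le\varepsilon_0\|Z\|_F$ throughout. Once $\omega\|W\|_F$ has fallen to the same level, $\phi_0\le2\varepsilon_0\|Z_0\|_F$.

For Newton–ADI, suppose that the last inner run used the feedback $K$ and the pair $(S,[H_C,H_K])$ for the right-hand side $[C^T,K]$. Its solve residual is
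$$
F_-=(A-BK^T)^TZ-ZS+C^TH_C^T+KH_K^T.
$$
Take $G=H_C$ and $T=S+\frac12(N+H_K)(N-H_K)^T$. These define a triple with $W=C^T-ZH_C$ and
$$
F=F_-+\tfrac12\big[(K-ZH_K)+(K-ZZ^TB)\big](N-H_K)^T.
$$
Thus $\phi_0$ is controlled by the solve errors, the ADI residual factors and the last change of feedback.

### 4.3. Cost

Let $Z_k$ have $s$ columns, and let Algorithm 2 use $J$ shifts in total. One step needs $q=s+Jp$ shifted solves with a single right-hand side, one sparse block product, and $O(nq(q+m+p)+q^3)$ dense operations. For the same $s$ and $J$, a step of [16] has up to $J(2s+m+p)$ right-hand sides.

There are two additional costs. The eigenvalues of $T$ contribute up to $s$ further shifts, which matters for direct solvers. Also, $\eta_s$ applies to the singular values of $Z$ rather than to their squares, so more columns are kept. We make no claim about running times.

## 5. Sharpness and an Example

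We first prove (1.3). Write $r=r(M)$ and $\Gamma(t)=(itI-M)^{-1}$. Choose $t$ and a unit vector $x$ with $\|(itI-M)^*x\|_2=r$. Then $\|\mathcal L(xx^*)\|_F\le2r$, which gives the lower bound. For the upper bound, use
$$
\mathcal L^{-1}(Y)=-\frac1{2\pi}\int_{\mathbb R}\Gamma(t)^*Y\Gamma(t)\,dt \tag{5.1}
$$
and $\|\Gamma(t)\|_2\le1/\max\{r,|t|-\|M\|_2\}$. These give $\|\mathcal L^{-1}\|_F\le(\|M\|_2+2r)/(\pi r^2)\le\|M\|_2/r^2$.

### 5.1. The threshold of Framework 1

**Proposition 5.1.** *Let $A$ be any stable matrix, $B=0$, $\tau>0$ and $\varepsilon=r(A)/2$. There is a run of Framework 1 that satisfies Assumptions 3.1 and 3.2 with $\xi=\beta=0$ and has $\inf_k\phi_k>0$.*

*Proof.* Let $t$ attain the minimum defining $r=r(A)$, and put $J_t=\left[\begin{smallmatrix}0&t\\-t&0\end{smallmatrix}\right]$. The map $V\mapsto VJ_t-A^TV$ on $\mathbb R^{n\times2}$ is the real form of $itI-A^T$. So some $V\ne0$ satisfies $\|VJ_t-A^TV\|_F=r\|V\|_F$.

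Start from the triple $(V,0,J_t)$ and do not truncate. The first two rows of $G$ stay zero, so the first two columns of (2.4) decouple from the others. Take $-2V$ as their correction, and compute the other columns exactly with $\omega\|W'\|_F\le\tau\phi_k$. Then $\|E\|_F=r\|V\|_F\le\varepsilon\|D\|_F$. The step replaces $V$ by $-V$ and can be repeated. Hence $\phi_k\ge r\|V\|_F$ for all $k$. ∎

### 5.2. The threshold of the spectral splitting

Consider the iteration of [16] without truncation and with exact arithmetic outside the inner solves. Split $R_k=\mathcal R(X_k)=R_k^+-R_k^-$ into its spectral parts, and solve
$$
(A_k+\Delta_k^\pm)^TY^\pm+Y^\pm(A_k+\Delta_k^\pm)=-R_k^\pm,
\qquad\|\Delta_k^\pm\|_2\le\varepsilon. \tag{5.2}
$$
Let $X_{k+1}$ be the positive semidefinite part of $X_k+Y^+-Y^-$. Running LR-ADI to convergence with these perturbed matrices is consistent with (4.1) for $\varepsilon_0=\varepsilon$.

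**Theorem 5.2.** *Suppose that (1.1) has a stabilizing solution $X_*\succ0$. Let $A_*=A-BB^TX_*$, with Lyapunov operator $\mathcal L_*$ and stability radius $r_*$.*

*(a) Let $8n^{3/2}/\|\mathcal L_*^{-1}\|_F<\varepsilon<r_*$. Then there is a neighborhood $\mathcal U$ of $X_*$, and there are starting points arbitrarily close to $X_*$, from which suitable errors in (5.2) drive the iterates out of $\mathcal U$.*

*(b) Let $\varepsilon<r_*/\sqrt8$, and suppose that $\Delta_k^+=\Delta_k^-$ for every $k$. Then the iteration converges linearly from every symmetric $X_0$ close enough to $X_*$.*

*Proof.* For $X_k$ near $X_*$, the matrices $A_k+\Delta_k^\pm$ lie in a compact set of stable matrices. Thus $Y^\pm=O(\|R_k\|_F)$ uniformly. Since $X_*\succ0$, the projection is inactive there.

(a) Put $\Pi_k=\int_0^\infty e^{tA_k}e^{tA_k^T}dt$, and define $\Pi_*$ likewise. The adjoint of $-\mathcal L_*^{-1}$ is $Y\mapsto\int_0^\infty e^{tA_*}Ye^{tA_*^T}dt$. By the Cauchy–Schwarz inequality, the image of $Y$ has 2-norm at most $\|\Pi_*\|_2\|Y\|_2$. Hence $\|\mathcal L_*^{-1}\|_F\le\sqrt n\,\|\Pi_*\|_2$, and we may fix $\lambda$ with
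$$
1<\lambda<\varepsilon\|\Pi_*\|_2/(8n).
$$
Let $h$ be a dominant unit eigenvector of $\Pi_*\succ0$. For $X_k$ near $X_*$ we have $\Pi_k\succeq(8n\lambda/\varepsilon)hh^T$ and $r(A_k)>\varepsilon$.

Write $|R|=R^++R^-$ and $\nu_k=h^T|R_k|h$. Suppose that $0<\|R_k\|_F\le3\nu_k$. One of the two signs satisfies $h^TR_k^\pm h\ge\nu_k/2$. We treat the plus sign; the other case only changes the sign of the leading term in (5.3).

The matrix $Y_0=-\mathcal L_k^{-1}(R_k^+)$ has trace $\operatorname{tr}(\Pi_kR_k^+)\ge4n\lambda\nu_k/\varepsilon$. So some unit vector $x$ has $x^TY_0x\ge4\lambda\nu_k/\varepsilon$. Choose $\Delta_k^+=\varepsilon xh^T$ and $\Delta_k^-=0$. With $\Gamma=(itI-A_k)^{-1}$,
$$
(itI-A_k-\Delta_k^+)^{-1}x=\frac{\Gamma x}{1-\varepsilon h^T\Gamma x},
\qquad|1-\varepsilon h^T\Gamma x|\le2.
$$
By (5.1), $x^TY^+x\ge x^TY_0x/4$. Thus $y=\varepsilon Y^+x$ satisfies $\|y\|_2\ge\lambda\nu_k$, and
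$$
R_{k+1}=-(hy^T+yh^T)+O(\|R_k\|_F^2). \tag{5.3}
$$

Squaring both sides verifies $|hy^T+yh^T|=\|y\|_2hh^T+yy^T/\|y\|_2$. Moreover, $R\mapsto|R|$ is nonexpansive on symmetric matrices in the Frobenius norm.

Fix $\zeta\in(0,1/4]$ with $(1-\zeta)\lambda>1$. Since $\|R_k\|_F\le3\|y\|_2$, the remainder in (5.3) has norm at most $\zeta\|y\|_2$ when $X_k$ lies in a small bounded neighborhood $\mathcal U$. Then
$$
\nu_{k+1}\ge(1-\zeta)\|y\|_2\ge(1-\zeta)\lambda\nu_k,\qquad
\|R_{k+1}\|_F\le(2+\zeta)\|y\|_2\le3\nu_{k+1}.
$$
So the hypothesis on $R_k$ is inherited by $R_{k+1}$, and $\nu_k$ grows geometrically until the iterates leave $\mathcal U$. The hypothesis holds at $X_0=X_*+t\mathcal L_*^{-1}(hh^T)$ for all small $t>0$, since then $R_0=thh^T+O(t^2)$.

(b) Let $\Gamma(t)=(itI-A_*)^{-1}$, and define the norm $\|Y\|_\Gamma^2=\int_{\mathbb R}\|Y\Gamma\|_F^2\,dt$. For symmetric $Y$,
$$
-\Gamma^*\mathcal L_*(Y)\Gamma=Y\Gamma+\Gamma^*Y.
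$$
The two terms on the right are Fourier transforms of functions supported on opposite half-lines, so they are orthogonal in $L^2$. The left side therefore has $L^2$ norm $\sqrt2\|Y\|_\Gamma$.

Put $\Xi_k=X_k-X_*$, $Y=\Xi_{k+1}-\Xi_k$ and $\Delta=\Delta_k^\pm$. By (5.2),
$$
\mathcal L_*(\Xi_{k+1})=-(\Delta^TY+Y\Delta)+O(\|\Xi_k\|_\Gamma^2).
$$
The $L^2$ norm of $\Gamma^*(\Delta^TY+Y\Delta)\Gamma$ is at most $2(\varepsilon/r_*)\|Y\|_\Gamma$. With $\vartheta=\sqrt2\,\varepsilon/r_*<1/2$, it follows that
$$
\|\Xi_{k+1}\|_\Gamma\le\frac{\vartheta}{1-\vartheta}\|\Xi_k\|_\Gamma+O(\|\Xi_k\|_\Gamma^2).
$$
This proves the claim. ∎

Together, the two parts show where (1.2) comes from in the spectral splitting. It arises because the two halves of the residual can receive different backward errors.

**Example 5.3.** Let $A=-\frac12I+J_n$, where $J_n$ has ones on the superdiagonal and zeros elsewhere. Let $B=0$ and $C=e_1^T$. The pair $(C,A)$ is observable, so $X_*\succ0$. The Neumann series of the resolvent and the $(1,n)$ entry of $A^{-1}$ give
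$$
2^n\le1/r_*<2^{n+1}.
$$
On the other hand,
$$
\|\mathcal L_*^{-1}\|_F\ge(X_*)_{nn}
=\int_0^\infty\frac{t^{2n-2}e^{-t}}{((n-1)!)^2}\,dt
=\binom{2n-2}{n-1}\ge\frac1{32\sqrt n\,r_*^2}.
$$
So the upper bound in (1.3) is attained up to a factor of order $\sqrt{\log(1/r_*)}$.

Take $n=20$ and $\varepsilon=10^{-7}$, with all operations other than the solves exact. Then $\varepsilon\|\mathcal L_*^{-1}\|_F>3500$, while $8n^{3/2}<716$. Condition (1.2) fails, and Theorem 5.2(a) applies to the spectral splitting. In contrast, $2\varepsilon/r_*<0.42$. For $\tau\le1/2$, Framework 1 converges from every triple, with $\phi_{k+1}\le(0.42+\tau)\phi_k$. By continuity, both threshold inequalities persist for small $B\ne0$.

## 6. Conclusions

Correcting the low-rank factor through a Sylvester equation replaces the Lyapunov condition number in mixed precision Newton refinement by one based on the stability radius. For a stabilizing start with small residual factors, this gives convergence, preserved closed-loop stability and a forward error bound under $2\varepsilon/r+\tau<1$. The constant 2 is sharp in the backward error model. Spectral splitting cannot reach this threshold in general.

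The lower bounds concern worst-case errors, and we have not run numerical experiments. The practical efficiency of Framework 1, in particular the reuse of factorizations as the eigenvalues of $T$ change, remains to be studied.
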